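# How Long a History Does Strict Exogeneity Require? Sharp Limits for Causal Inference in Nonlinear Factor Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Deaner, Hsiang and Zeleneev show that slightly more than $\sqrt N$ pre-treatment periods suffice for $\sqrt N$-inference on the average treatment effect on the treated (ATT) in a Lipschitz factor model with a scalar latent confounder. They assume that, given the factors, treatment is independent of the whole history of idiosyncratic errors. We determine the cost of replacing this independence by moment restrictions.

We keep their smoothness, overlap and informativeness conditions. We require only that, given the factors, the moments of the $T$ pre-treatment errors up to order $k$ do not depend on treatment. The case $k=1$ is strict exogeneity. The worst-case width of the identified set for the ATT is then of exact order $T^{-(k+1)/(k+2)}$. In latent dimension at most three, the minimax rate is $N^{-1/2}+T^{-(k+1)/(k+2)}$, with no logarithmic factors. In these dimensions, under strict exogeneity, order $N^{3/4}$ periods are necessary and sufficient for $\sqrt N$-consistency.

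The lower bound comes from a confounded binary panel whose observables are distributed exactly as in a randomized experiment. The upper bound is attained by randomized stratification.

**Keywords:** treatment effects, nonlinear factor models, strict exogeneity, partial identification, minimax rates

## 1 Introduction

Pre-treatment outcomes help to control for unobserved confounders because they measure those confounders. The measurement is noisy, so a researcher must restrict the relation between the noise and the treatment. The customary restriction in linear panel models is strict exogeneity: errors have mean zero given the fixed effects and treatment status. In the additive model, this makes difference-in-differences unbiased however short the panel is.

Deaner, Hsiang and Zeleneev (2026), hereafter DHZ, dispense with linearity. In their model,

$$Y_{it}(0)=\mu^{(0)}(\alpha_i,\lambda_t)+u_{it},\tag{1}$$

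the unknown function $\mu^{(0)}$ is only Lipschitz in the latent characteristic $\alpha_i\in\mathbb R^d$. They impute counterfactual means and propensity scores by comparing the $T$-period histories of $N$ units. When $d=1$ and $T\gg\sqrt N\log N$, their ATT estimator behaves as if $\alpha_i$ were observed. Their Assumption 4(iii), however, makes treatment conditionally independent of all past errors jointly. This excludes selection on past shocks, and it also excludes selection on unit-specific volatility not captured by $\alpha_i$.

This paper asks whether their conclusion survives under the customary restriction. It does not, and the loss can be measured exactly. Say that the errors are *exogenous of order $k$* if, given the factors, their joint moments up to order $k$ are the same for treated and untreated units. Under the remaining conditions of Section 2, we obtain the following sharp orders.

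| Restriction on pre-treatment errors | Worst-case width of identified set | Periods for $\sqrt N$-consistency, $d\le3$ |
|---|---|---|
| $k=0$: any relation to treatment | $T^{-1/2}$ | $N$ |
| $k=1$: strict exogeneity | $T^{-2/3}$ | $N^{3/4}$ |
| $k=2$: also equal covariance matrices | $T^{-3/4}$ | $N^{2/3}$ |
| any fixed $k$ | $T^{-(k+1)/(k+2)}$ | $N^{(k+2)/(2k+2)}$ |

No fixed number of moment restrictions recovers the exponent $1/2$ of DHZ. Their first-stage result is limited in the same way. For $d=k=1$, imputing propensity scores at the usual uniform nonparametric rate takes order $N/\log N$ periods, against roughly $N^{2/3}$ under independence.

The lower bounds reflect a failure of identification, so they hold for every $N$. We construct two models with identical observable distributions. One is a randomized experiment satisfying the assumptions of DHZ. In the other, the errors are still i.i.d. given $\alpha_i$, and treatment is conditionally independent of *any $k$ of them*.

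The exponent has a simple explanation. A history measures $\alpha_i$ with noise of size $T^{-1/2}$. If $k$ moments of this noise agree across the two groups, the remaining discrepancy can conceal a fluctuation in the propensity score with wavelength $h$ and height $(T^{-1/2}/h)^{k+1}$. Lipschitz continuity permits height $h$. The two heights coincide at

$$h_T:=T^{-(k+1)/(2k+4)}.$$

If the outcome regression fluctuates in step, the concealed confounding is of order $h_T^2$.

To attain the bound, we assign units to strata at random, with probabilities that vary smoothly with their histories. For bounded outcomes, randomly rounding each observation to one of two values removes the need to restrict moments with repeated dates. Error variances may then depend on treatment without changing any of the rates.

**Related literature.** The closest work is DHZ, whose model and informativeness condition we adopt. Feng (2026) uses local principal components under higher-order smoothness, and allows some correlation between proxy errors and treatment. W. Zhang (2026) allows selection on recent outcomes under a Markov restriction. Arkhangelsky and Hirshberg (2023) study synthetic control under selection on the history, when linear combinations of features approximate the outcome regression. These papers give sufficient conditions for particular estimators. We know of no earlier sharp rates under strict exogeneity or its higher-order versions in model (1).

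That selection on past shocks can bias panel comparisons is well known (Ashenfelter, 1978; Daw and Hatfield, 2018). Taylor expansions in a small measurement error appear in Chesher (1991), Battistin and Chesher (2014), and Evdokimov and Zeleneev (2024). With smooth functions, mean-zero noise produces bias of the order of its variance, here $1/T$. Under Lipschitz continuity we find the larger order $T^{-2/3}$, which no correction can remove.

Several ingredients are borrowed. Aligned perturbations of two nuisance functions are used by Robins et al. (2009). Independence from every $k$ inputs is the correlation immunity of Siegenthaler (1984). Our distance is a root-mean-square version of that of Y. Zhang, Levina and Zhu (2017), as in Auerbach (2022). Stratification is classical (Cochran, 1968), and randomized rounding is used in treatment choice by Schlag (2006) and Stoye (2009). Undersmoothing to relax dimension restrictions follows Newey and Robins (2018) and, in latent factor panels, W. Zhang (2026).

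Section 2 gives the model and the estimator, and Section 3 states the results. Appendix A contains the proofs.

## 2 Setup and Proposed Method

### 2.1 Setup

We observe a pre-treatment history $H_i=(Y_{i1},\dots,Y_{iT})'$, a treatment $w_i\in\{0,1\}$, and a period-$(T+1)$ outcome $Y_i=Y_i(w_i)$. We condition on the time factors throughout. Write

$$\mu_t(a)=\mu^{(0)}(a,\lambda_t),\qquad \mu=(\mu_1,\dots,\mu_T)',\qquad m=\mu_{T+1},$$

so that $H_i=\mu(\alpha_i)+u_i$. The propensity score is $p(a)=\mathbb P(w_i=1\mid\alpha_i=a)$, and the target is

$$\tau=\mathbb E[Y_i(1)-Y_i(0)\mid w_i=1].$$

Fix integers $d\ge1$ and $k\ge0$, and a constant $B$ that is sufficiently large given $d$.

**Assumption 1** (Sampling and latent unconfoundedness). The vectors $(\alpha_i,H_i,w_i,Y_i(0),Y_i(1))$ are i.i.d., $\mathbb E[Y_i^4\mid\alpha_i,H_i,w_i]\le B^4$, and

$$\mathbb E[Y_i(0)\mid\alpha_i,H_i,w_i]=m(\alpha_i).\tag{2}$$

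**Assumption 2** (Factor structure).

(i) The support $\mathcal A$ of $\alpha_i$ lies in $[-B,B]^d$. For $a\in\mathcal A$ and $0<s\le1$, we have $s^d/B\le\mathbb P(\|\alpha_i-a\|\le s)\le Bs^d$.

(ii) $1/B\le p\le1-1/B$.

(iii) The functions $p,m,\mu_1,\dots,\mu_T$ are bounded by $B$ and are $B$-Lipschitz.

(iv) $\mathbb E[u_i\mid\alpha_i]=0$, and $\mathbb P(|\langle v,u_i\rangle|>x\mid\alpha_i)\le2e^{-x^2/B^2}$ for all unit vectors $v$ and all $x>0$.

(v) For all $a_1,a_2\in\mathcal A$,

$$\sup_{a\in\mathcal A}\ T^{-1}\big|\langle\mu(a),\mu(a_1)-\mu(a_2)\rangle\big|\ \ge\ B^{-1}\|a_1-a_2\|-T^{-1/2}.$$

**Assumption 3** (Exogeneity of order $k$). For $1\le j\le k$,

$$\mathbb E[u_{it_1}\cdots u_{it_j}\mid\alpha_i,w_i=1]=\mathbb E[u_{it_1}\cdots u_{it_j}\mid\alpha_i,w_i=0].\tag{3}$$

In version (a), this holds for all dates $t_1,\dots,t_j\le T$. In version (b), it holds for all *distinct* dates, and $|Y_{it}|\le B$ for $t\le T$.

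Fix either version, and let $\mathcal P_k$ be the class of laws satisfying Assumptions 1–3 for the given $T$. The theorems hold for both versions. For $k=1$, condition (3) says that $\mathbb E[u_{it}\mid\alpha_i,w_i]=0$.

**Remark 1** (Relation to DHZ). Apart from identically distributed units and the moment bound for treated outcomes, Assumptions 1, 2 and 3(a) follow from those of DHZ, for every $k$ and a suitable $B$. The implication holds with probability tending to one over the time factors.

Only part (v) needs an argument. Their Assumption 4(vi) provides, for each pair $a_1,a_2$, a point $a$ at which the normalized inner product has mean at least $c\|a_1-a_2\|$ in absolute value. This quantity averages $T$ independent terms bounded by $C\|a_1-a_2\|$. Hoeffding's inequality and a union bound handle all pairs in a $T^{-1}$-net. Lipschitz continuity then gives (v).

### 2.2 Proposed method

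Fix an infinitely differentiable $K:[0,\infty)\to[0,1]$ that equals one on $[0,7]$ and zero on $[8,\infty)$.

**Algorithm 1** (Randomized stratification). The inputs are a bandwidth $h$ and an integer $n<N/2$.

1. Under version (b) only, independently replace each pre-treatment $Y_{it}$ by $B$ with probability $(1+Y_{it}/B)/2$, and by $-B$ otherwise.

2. Use units $1,\dots,n$ as anchors. For $i>n$, compute
$$X_i=\frac1{T\sqrt n}\big(\langle H_1,H_i\rangle,\dots,\langle H_n,H_i\rangle\big)'.$$

3. Among the pilot points $X_{n+1},\dots,X_{2n}$, greedily choose a maximal set of centers $z_1,\dots,z_M$ with pairwise distances above $4h$.

4. Independently assign each unit $i\in\mathcal I:=\{2n+1,\dots,N\}$ to a stratum $b_i$, choosing $b$ with probability $\psi_b(X_i)$, where
$$\psi_b(x)=\frac{K(\|x-z_b\|/h)}{\sum_{b'}K(\|x-z_{b'}\|/h)}.$$
If the denominator vanishes, put $\psi_b(x)=\mathbf 1\{b=1\}$.

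5. Let $\hat p_i$ be the treated share in stratum $b_i$, and let $\hat m_i$ be the mean outcome of its untreated units. With $N_1=\sum_{i\in\mathcal I}w_i$, return
$$\hat\tau=\frac1{N_1}\sum_{i\in\mathcal I}w_i(Y_i-\hat m_i),\qquad
\hat V=\frac{|\mathcal I|}{N_1^2}\sum_{i\in\mathcal I}\Big(\frac{w_i-\hat p_i}{1-\hat p_i}(Y_i-\hat m_i)-w_i\hat\tau\Big)^2.$$
Undefined ratios are set to zero.

Step 4 is where Assumption 3 becomes useful. The probability of entering a stratum is a smooth function of the errors, and its Taylor polynomial of degree $k$ has the same conditional mean in both groups.

To obtain $\hat p_i$ for the first $2n$ units, rerun the algorithm with a disjoint set of anchors and pilot units.

## 3 Large Sample Theory

Constants $c,C>0$ depend only on $B,d,k$ and $K$, and may change between appearances. Upper bounds hold along every sequence of laws in $\mathcal P_k$, and are therefore uniform. Lower bounds apply to all estimators, including randomized ones.

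### 3.1 Limits to identification

**Theorem 1** (Observational equivalence). *For all sufficiently large $T$, there are laws $P_0,P_1\in\mathcal P_k$ with the following properties.*

*(i) Under both laws, $\alpha_i$ is uniform on $[0,1]^d$, and the untreated outcomes are binary and serially independent given $\alpha_i$. When $d=1$, the pre-treatment outcomes are i.i.d. Bernoulli$(\alpha_i)$.*

*(ii) Under $P_0$, treatment is assigned by an independent fair coin.*

*(iii) Under $P_1$, we have $\mathbb P(w_i=1\mid\alpha_i,H_i)\in[1/4,3/4]$. Given $\alpha_i$, treatment is independent of any $k$ pre-treatment outcomes jointly.*

*(iv) The law of $(H_i,w_i,Y_i)$ is the same under $P_0$ and $P_1$, but*

$$|\tau(P_1)-\tau(P_0)|\ge c\,T^{-(k+1)/(k+2)},\qquad P_1\big(|p(\alpha_i)-\tfrac12|\ge ch_T\big)\ge c.$$

The law $P_0$ satisfies Assumptions 1–4 of DHZ. The law $P_1$ violates only the independence between the treatment residual and the unit's own lagged errors. No specification test can detect this violation.

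It follows that an interval with coverage $1-\zeta$ over $\mathcal P_k$ has length at least $ch_T^2$ with probability at least $1-2\zeta$, even under $P_0$. Alternatively, take $k=1$ and $T=o(N^{3/4})$. Any interval of length $O_p(N^{-1/2})$ with asymptotic coverage $1-\zeta$ under $P_0$ then has coverage at most $\zeta+o(1)$ under $P_1$.

**Remark 2** (What the example uses). The post-treatment regression is a nonlinear function that does not appear before treatment, as the nonstationary framework of DHZ permits. Both $m$ and $p$ vary with $T$, with bounded Lipschitz constants, so the conclusion concerns uniform performance.

The proof also gives a smooth version. In it, every derivative of $m$ and $p$ is bounded uniformly in $T$, and the two ATTs differ by at least $cT^{-(k+1)/2}$.

### 3.2 Rates of convergence and asymptotic normality

Let

$$\varphi_i=\frac1{\mathbb E[w_i]}\Big(\frac{w_i-p(\alpha_i)}{1-p(\alpha_i)}\big(Y_i-m(\alpha_i)\big)-w_i\tau\Big),\qquad V=\mathbb E[\varphi_i^2].$$

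This is the efficient influence function for data on $(\alpha_i,w_i,Y_i)$ (Hahn, 1998), and it is the one attained by DHZ.

**Theorem 2** (Upper bounds). *Suppose Assumptions 1–3 hold, and that*

$$h\to0,\qquad h\ge h_T,\qquad h^{-d}\log^2(1/h)\le n\le h^{-d-3},\qquad n/N\to0.\tag{4}$$

*Then*

$$\hat\tau-\tau=\frac1N\sum_{i=1}^N\varphi_i+O_p(h^2)+o_p(N^{-1/2}),\qquad \hat V-V=o_p(1).$$

*If also $Th^2/\log N\to\infty$, then*

$$\max_{i\le N}|\hat p_i-p(\alpha_i)|=O_p\Big(h+\sqrt{\frac{\log(1/h)}{Nh^d}}\Big).$$

The two theorems match. Put $\beta_k=(k+2)/(2k+2)$.

**Corollary 1** (Sharp rates and thresholds). *Let $N,T\to\infty$.*

*(i) For every $d$, the supremum of $|\tau(P)-\tau(P')|$ over observationally equivalent $P,P'\in\mathcal P_k$ is of exact order $T^{-(k+1)/(k+2)}$.*

*(ii) For $d\le3$, the minimax rate for the ATT is*

$$R_{N,T}=N^{-1/2}+T^{-(k+1)/(k+2)}.$$

*That is, Algorithm 1 can be tuned so that $\hat\tau-\tau=O_p(R_{N,T})$, while for large $N$ and $T$,*

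$$\inf_{\tilde\tau}\sup_{P\in\mathcal P_k}P\big(|\tilde\tau-\tau|\ge cR_{N,T}\big)\ge\tfrac14.$$

*Uniform $\sqrt N$-consistency is thus possible if and only if $\liminf T/N^{\beta_k}>0$.*

*(iii) For $d\le3$, consider sequences in $\mathcal P_k$ with $V$ bounded away from zero. An estimator satisfying $\sqrt{N/V}\,(\tilde\tau-\tau)\Rightarrow\mathcal N(0,1)$ along all such sequences exists if and only if $T/N^{\beta_k}\to\infty$.*

*(iv) For every $d$, the rate $\max_i|\tilde p_i-p(\alpha_i)|=O_p\big((\log N/N)^{1/(d+2)}\big)$ is uniformly attainable if and only if*

$$\liminf\ T\big/(N/\log N)^{4\beta_k/(d+2)}>0.$$

For $d\ge4$, the lower bounds in (ii) and (iii) still hold, but we do not determine the minimax rate in $N$.

**Remark 3** (Tuning). The choices $h=N^{-1/4}/\log N$ and $n=\lceil h^{-13/4}\rceil$ use neither $k$ nor $d$. They satisfy (4) whenever $d\le3$ and $T\ge N^{\beta_k}\log^4N$. The usual normal interval based on $\hat\tau$ and $\hat V/N$ is then asymptotically valid if $V$ is bounded away from zero.

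**Remark 4** (Selection on volatility). Suppose pre-treatment outcomes are bounded and their errors are martingale differences given $(\alpha_i,w_i)$. Their variances may depend on treatment in any way. Assumption 3(b) then holds for every $k$, so for $d\le3$ it suffices that $T\ge N^{1/2+\varepsilon}$ for some $\varepsilon>0$. For bounded outcomes, the larger exponents in the table therefore come from serial dependence *within* treatment groups, which selection can create even when none exists in the population.

Condition (2) excludes correlation between the final error and the history. For $k\le1$, summable autocovariances are enough.

**Proposition 1** (A serially correlated final error). *Let $k\le1$, take version (a) of Assumption 3, and write $u_i^+=Y_i(0)-m(\alpha_i)$. Theorem 2 and Corollary 1 remain true if (2) is weakened to*

$$\mathbb E[u_i^+\mid\alpha_i,w_i]=0,\qquad \sum_{t\le T}\big|\mathbb E[u_i^+u_{it}\mid\alpha_i,w_i=0]\big|\le B.$$

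## References

Arkhangelsky, D. and Hirshberg, D. (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.

Ashenfelter, O. (1978). Estimating the effect of training programs on earnings. *Review of Economics and Statistics*, 60.

Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. *Econometrica*, 90.

Battistin, E. and Chesher, A. (2014). Treatment effect estimation with covariate measurement error. *Journal of Econometrics*, 178.

Chesher, A. (1991). The effect of measurement error. *Biometrika*, 78.

Cochran, W. G. (1968). The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics*, 24.

Daw, J. R. and Hatfield, L. A. (2018). Matching and regression to the mean in difference-in-differences analysis. *Health Services Research*, 53.

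Deaner, B., Hsiang, C.-W. and Zeleneev, A. (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769, first circulated 2025.

Evdokimov, K. S. and Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.

Feng, Y. (2026). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Schlag, K. H. (2006). ELEVEN: Tests needed for a recommendation. Working paper, European University Institute.

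Siegenthaler, T. (1984). Correlation-immunity of nonlinear combining functions for cryptographic applications. *IEEE Transactions on Information Theory*, 30.

Stoye, J. (2009). Minimax regret treatment choice with finite samples. *Journal of Econometrics*, 151.

Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104.

## Appendix A: Proofs

Write $\sigma=T^{-1/2}$ and $q=k+1$. For $h_T\le h\le1$,

$$\sigma\le h,\qquad(\sigma/h)^q\le h,\tag{A.1}$$

and the second relation is an equality at $h=h_T$.

### A.1 Supporting Lemmas

Let $L_s(a,j)=\binom sj a^j(1-a)^{s-j}$ for integers $0\le j\le s$, and let it be zero for other integers $j$. Fix a smooth, nonnegative, nonzero function $\chi$ supported in $[0.45,0.55]$. For $h\in[h_T,1]$ and $\epsilon\in(0,1]$, define on $[0,1]$

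$$m_1(a)=\frac13+\frac a4+\frac h8\sin(a/h),\qquad A(a)=\epsilon\sigma^q\chi(a)\sin^{(q)}(a/h),$$

$$\delta=A^{(q)},\qquad\Delta=A^{(q)}m_1-(Am_1)^{(q)}.$$

Superscripts in parentheses denote derivatives. We have $1/8\le m_1'\le3/8$, and

$$|m_1^{(s)}|\le h^{1-s}\quad(s\ge1),\qquad|A^{(s)}|\le C_s\epsilon\sigma^qh^{-s}\quad(s\ge0).\tag{A.2}$$

Every term in the Leibniz expansion of $\Delta$ differentiates $m_1$ at least once. Hence (A.1) gives

$$|\delta^{(s)}|\le C_s\epsilon h^{1-s},\qquad|\Delta^{(s)}|\le C_s\epsilon h^{2-s}\qquad(s\ge0).\tag{A.3}$$

**Lemma A.1** (An undetectable selection rule). *For all $T$ exceeding a constant depending on $k$, there is a function $G$ on $[0,1]\times\{0,\dots,T\}$ such that:*

*(a) for every $j$, $\int G(a,j)\,da=0$ and $\int G(a,j)m_1(a)\,da=\int\Delta(a)L_T(a,j)\,da$;*

*(b) for every $a$ and every polynomial $f$ of degree at most $k$, $\sum_jG(a,j)f(j)=\delta(a)\sum_jL_T(a,j)f(j)$;*

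*(c) $|G|\le C\epsilon L_T$.*

*Proof.* **Construction.** Let $\nabla f(j)=f(j)-f(j-1)$. For smooth $f$ compactly supported in $(0,1)$, put

$$J[f](j)=\frac{T!}{(T-q)!}\int f(a)L_{T-q}(a,j)\,da.$$

Since $\partial_aL_s=-s\nabla L_{s-1}$, integration by parts gives

$$\nabla^sJ[f](j)=\frac{T!}{(T-q+s)!}\int f^{(s)}(a)L_{T-q+s}(a,j)\,da,\qquad0\le s\le q.\tag{A.4}$$

Let $\rho$ be a smooth even probability density supported in $[-1,1]$. For $x\in[0.3,0.7]$, set $z=(m_1(a)-m_1(x))/\sigma$ and

$$Q_0(a,x)=\sigma^{-1}m_1'(a)\rho(z),\qquad Q_1(a,x)=-\sigma^{-2}m_1'(a)\rho'(z).$$

Both functions vanish unless $|a-x|\le8\sigma$. Changing variables to $z$ shows that, for $s,s'\in\{0,1\}$,

$$\int Q_s(a,x)\big(m_1(a)-m_1(x)\big)^{s'}da=\mathbf 1\{s=s'\}.$$

Let $x_j$ be the point of $[0.3,0.7]$ nearest to $j/T$. Define

$$D(a,j)=J[A](j)\,Q_0(a,x_j)+J\big[A\,(m_1-m_1(x_j))\big](j)\,Q_1(a,x_j),$$

$$G(a,j)=\delta(a)L_T(a,j)-\nabla^qD(a,j).$$

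The function $D$ vanishes unless $0\le j\le T-q$, so $G$ vanishes unless $0\le j\le T$.

By construction, $\int D\,da=J[A]$ and $\int Dm_1\,da=J[Am_1]$. Equation (A.4) with $s=q$ now gives (a). Summing by parts $q$ times gives (b). Since $|\delta|\le C\epsilon$, part (c) reduces to showing that $|\nabla^qD|\le C\epsilon L_T$.

**Central values of $j$.** Suppose $x:=j/T\in[1/3,2/3]$. Only indices $l\in\{j-q,\dots,j\}$ enter $\nabla^qD(a,j)$. For these indices, $x_l=l/T$ and $|x_l-x|\le\sigma$. Holding $x$ fixed, put

$$\tilde A=A\,(m_1-m_1(x)),\qquad\tilde Q_0(a,y)=Q_0(a,y)+\big(m_1(x)-m_1(y)\big)Q_1(a,y).$$

Then $D(a,l)=J[A](l)\tilde Q_0(a,x_l)+J[\tilde A](l)Q_1(a,x_l)$.

By (A.2) and $h\ge\sigma$, for $|y-x|\le\sigma$ and $s\le q$,

$$|\partial_y^s\tilde Q_0|\le C\sigma^{-1-s},\qquad|\partial_y^sQ_1|\le C\sigma^{-2-s}.$$

The points $x_l$ are spaced $\sigma^2$ apart. On the indices in question, therefore,

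$$|\nabla^s\tilde Q_0|\le C\sigma^{s-1},\qquad|\nabla^sQ_1|\le C\sigma^{s-2}.\tag{A.5}$$

The bounds (A.2) also give $|A^{(s)}|\le C\epsilon\sigma^{q-s}$ and $|\tilde A^{(s)}(a)|\le C\epsilon\sigma^{q-s}(|a-x|+\sigma)$.

For $T-q\le t\le T$, the function $(t+1)L_t(\cdot,l)$ is a beta density with mean $x+O(1/T)$ and variance $O(1/T)$. Hence $\int L_t\,da\le C\sigma^2$ and $\int|a-x|L_t\,da\le C\sigma^3$. The coefficient in (A.4) is at most $\sigma^{-2(q-s)}$, so

$$|\nabla^sJ[A]|\le C\epsilon\sigma^{s-q+2},\qquad|\nabla^sJ[\tilde A]|\le C\epsilon\sigma^{s-q+3}.\tag{A.6}$$

Combine (A.5) and (A.6) with the product rule

$$\nabla^q(fg)(j)=\sum_{s=0}^q\binom qs\nabla^sf(j)\,\nabla^{q-s}g(j-s).$$

This yields $|\nabla^qD(a,j)|\le C\epsilon\sigma$. The left side vanishes unless $|a-j/T|\le9\sigma$. On that range, Stirling's formula gives $L_T(a,j)\ge c\sigma$, as required.

**Remaining values of $j$.** Suppose $j/T<1/3$. For large $T$, the difference $\nabla^qD(a,j)$ vanishes unless $a\in[0.29,0.34]$. For $a'\in[0.45,0.55]$ and $j-q\le l\le j$,

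$$L_T(a',j)\ge L_{T-q}(a',l)L_q(a',j-l)\ge0.45^qL_{T-q}(a',l).$$

Bounding each term of the difference separately gives

$$|\nabla^qD(a,j)|\le C\epsilon T^{q+1}\sup_{a'\in[0.45,0.55]}L_T(a',j).$$

For the stated ranges of $a$ and $a'$,

$$\frac1T\log\frac{L_T(a',j)}{L_T(a,j)}=\int_a^{a'}\frac{j/T-s}{s(1-s)}\,ds\le5\int_{0.29}^{1/3}\Big(\frac13-s\Big)ds-4\int_{0.34}^{0.45}\Big(s-\frac13\Big)ds<-0.02.$$

As $T^{q+1}e^{-0.02T}$ is bounded, the claim follows. The case $j/T>2/3$ is symmetric, with $a\in[0.66,0.71]$. ∎

**Lemma A.2** (Rounding). *Under Assumptions 1, 2 and 3(b), the rounded panel satisfies Assumptions 1, 2 and 3(a), with the same $\mu,m,p,\tau$ and a larger constant depending only on $B$.*

*Proof.* Given the original variables, the rounding errors are independent, centered and bounded. They preserve conditional means and Assumption 1. Hoeffding's inequality gives Assumption 2(iv).

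Take a set $S$ of at most $k$ dates and signs $(s_t)_{t\in S}$. Given $(\alpha_i,w_i)$, the rounded outcomes equal $(Bs_t)_{t\in S}$ with probability

$$\mathbb E\Big[\prod_{t\in S}\frac{1+s_t(\mu_t(\alpha_i)+u_{it})/B}2\ \Big|\ \alpha_i,w_i\Big].$$

The expansion involves only distinct dates, so this probability does not depend on $w_i$. Every moment of order at most $k$ is determined by such probabilities. ∎

For the upper bounds we may therefore assume version (a). Let $\Gamma$ be the $n\times T$ matrix with rows $H_\ell'/(T\sqrt n)$. Then

$$X_i=\Phi(\alpha_i)+\eta_i,\qquad\Phi(a)=\Gamma\mu(a),\qquad\eta_i=\Gamma u_i.$$

**Lemma A.3** (Embedding). *Under Assumptions 1 and 2 and condition (4), with probability tending to one the anchors are such that*

$$c\|a-a'\|-C\sigma\le\|\Phi(a)-\Phi(a')\|\le C\|a-a'\|\qquad\text{for all }a,a'\in\mathcal A,\tag{A.7}$$

*and such that, for $i>n$, conditionally on the anchors and on $(\alpha_i,w_i)$,*

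$$(\mathbb E\|\eta_i\|^s)^{1/s}\le C\sqrt s\,\sigma\quad(s\ge1),\qquad\mathbb P(\|\eta_i\|>h)\le Ce^{-cTh^2}\le Ch^{d+4}.\tag{A.8}$$

*Proof.* The variables $\|H_\ell\|^2/T$ have bounded means and variances. By Chebyshev's inequality, the Frobenius norm satisfies $\|\Gamma\|_F\le C\sigma$ with probability tending to one. Since $\|\mu(a)-\mu(a')\|\le B\sqrt T\|a-a'\|$, the upper bound in (A.7) follows.

By overlap, conditioning on $w_i$ multiplies the tail bound in Assumption 2(iv) by at most $B$. Each coordinate of $\eta_i$ thus has $L^s$ norm at most $C\sqrt s$ times the norm of the corresponding row of $\Gamma$. For $s\ge2$, Minkowski's inequality in $L^{s/2}$ gives the moment bound in (A.8), and smaller $s$ follow by monotonicity. Markov's inequality, optimized over $s$, gives the tail bound. The last inequality in (A.8) holds because $Th^2\ge h^{-2/q}$ by (A.1).

For the lower bound in (A.7), put $s_0=1/(4B^3)$. Apply the law of large numbers to the balls of a finite $s_0/2$-net of $\mathcal A$. With probability tending to one, every ball of radius $s_0$ centered in $\mathcal A$ then contains at least $cn$ anchors.

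Fix $a,a'$ with $s:=\|a-a'\|\ge2B\sigma$, and let $v=\mu(a)-\mu(a')$. The function $y\mapsto\langle\mu(y),v\rangle/T$ is $B^2s$-Lipschitz. By Assumption 2(v), its absolute value reaches $s/(2B)$, so it is at least $s/(4B)$ on one of these balls. Therefore

$$\|\Gamma v\|\ge c_1s-\max_{\ell\le n}|\langle u_\ell,v\rangle|/T$$

for a constant $c_1>0$. The maximum exceeds $c_1s/2$ with probability at most $2ne^{-cT}$.

Both $n$ and the size of a minimal $\sigma$-net of $\mathcal A$ are polynomial in $T$. A union bound therefore covers all pairs in the net at distance at least $2B\sigma$. Closer pairs satisfy the lower bound trivially, and the upper bound extends it from the net to all of $\mathcal A$. ∎

From now on, we condition on the first $2n$ units, including their latent characteristics. Let $a_b$ be the latent characteristic of the unit that supplied center $z_b$. For $i\in\mathcal I$, define

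$$\pi_{wb}=\mathbb P(w_i=w,b_i=b),\qquad m_{wb}=\mathbb E[m(\alpha_i)\mid w_i=w,b_i=b],\qquad r_b=\frac{\pi_{1b}}{\pi_{0b}}.$$

Also put $r(a)=p(a)/(1-p(a))$ and $U_b=\{a\in\mathcal A:\|a-a_b\|\le C_1h\}$, where $C_1$ is a sufficiently large constant.

**Lemma A.4** (Balance within strata). *Under Assumptions 1, 2 and 3(a) and condition (4), with probability tending to one the first $2n$ units are such that:*

*(a) $M\le Ch^{-d}$, and $ch^d\le\pi_{wb}\le Ch^d$ for all $w,b$;*

*(b) $\|\eta_i\|\le h$ implies $\alpha_i\in U_{b_i}$;*

*(c) for all $w,b$,*

$$|r_b-r(a_b)|\le Ch,\qquad|m_{wb}-m(a_b)|\le Ch,\qquad|m_{1b}-m_{0b}|\le Ch^2.$$

*Proof.* **The centers.** Work on the event in Lemma A.3. All pilot units satisfy $\|\eta_j\|\le h$, except with probability at most $Cnh^{d+4}\to0$.

A given ball of radius $ch$ centered in $\mathcal A$ contains no pilot unit with probability at most $\exp(-c'nh^d)$. Take a union bound over a net of size $Ch^{-d}$. By (4) and (A.7), with probability tending to one every $\Phi(a)$ is within $h$ of $\Phi(\alpha_j)$ for some pilot unit $j$. Maximality of the centers then puts every $\Phi(a)$ within $6h$ of a center.

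Distinct centers satisfy $\|\Phi(a_b)-\Phi(a_{b'})\|>2h$, and hence $\|a_b-a_{b'}\|\ge ch$. A volume comparison in $\mathbb R^d$ gives $M\le Ch^{-d}$. It also shows that each $a$ lies in at most $C$ of the sets $U_b$.

**The assignment probabilities.** Suppose $\|x-\Phi(a)\|\le h$. Some center is within $7h$ of $x$, so the denominator of $\psi_b(x)$ is at least one. If $K(\|x-z_b\|/h)\ne0$, then $\|\Phi(a)-\Phi(a_b)\|\le10h$, so $a\in U_b$ by (A.7). This proves (b), and it shows that at most $C$ terms contribute to the denominator.

Because $K$ is constant near zero, $K(\|y\|)$ is a smooth function of $\|y\|^2$ that vanishes for $\|y\|\ge8$. Its derivatives in any unit direction are thus bounded independently of the dimension. For each fixed $j$ and every unit vector $v$, we obtain

$$|\partial_v^j\psi_b(x)|\le C_jh^{-j}\qquad\text{when }\|x-\Phi(a)\|\le h.\tag{A.9}$$

Let $P_{a,b}$ be the degree-$k$ Taylor polynomial of $\eta\mapsto\psi_b(\Phi(a)+\eta)$ at zero. For all $\eta$,

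$$|\psi_b(\Phi(a)+\eta)-P_{a,b}(\eta)|\le C(\|\eta\|/h)^q.\tag{A.10}$$

For $\|\eta\|\le h$, this is Taylor's theorem. For $\|\eta\|>h$, it follows by bounding $\psi_b$ and each term of $P_{a,b}$ separately.

Write $g_{wb}(a)=\mathbb P(b_i=b\mid\alpha_i=a,w_i=w)$. The variable $P_{a,b}(\Gamma u_i)$ is a polynomial of degree at most $k$ in $u_i$. By Assumption 3(a), its mean given $\alpha_i=a$ and $w_i=w$ does not depend on $w$. Hence (A.10), (A.8) and (A.1) give

$$|g_{1b}(a)-g_{0b}(a)|\le C(\sigma/h)^q\le Ch.\tag{A.11}$$

Outside $U_b$, part (b) and (A.8) give $g_{wb}\le Ch^{d+4}$.

If $\|a-a_b\|\le ch$ for a small enough $c$, and $\|\eta\|\le h$, then $\Phi(a)+\eta$ is within $3h$ of $z_b$. At such points $\psi_b\ge1/C$, so $g_{wb}(a)$ is bounded away from zero. Assumptions 2(i) and 2(ii) now give (a).

**Balance.** Let $F$ be the law of $\alpha_i$, and put $p_1=p$ and $p_0=1-p$. Define

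$$\nu_w(f)=\int f(a)\frac{p_w(a)}{p_w(a_b)}g_{wb}(a)\,dF(a).$$

Both measures have total mass of order $h^d$, and mass at most $Ch^{d+4}$ outside $U_b$. On $U_b$, their densities with respect to $F$ differ by at most $Ch$, by (A.11) and Lipschitz continuity of $p$. Moreover, $F(U_b)\le Ch^d$.

Take $f=m-m(a_b)$, which is bounded everywhere and is $O(h)$ on $U_b$. Then

$$|\nu_1(1)-\nu_0(1)|\le Ch^{d+1},\qquad|\nu_w(f)|\le Ch^{d+1},\qquad|\nu_1(f)-\nu_0(f)|\le Ch^{d+2}.$$

Since $r_b=r(a_b)\nu_1(1)/\nu_0(1)$ and $m_{wb}-m(a_b)=\nu_w(f)/\nu_w(1)$, part (c) follows. ∎

### A.2 Proof of Theorem 1

**The two laws.** First let $d=1$. Take $G$ from Lemma A.1, and put $m_0=m_1-2\Delta$. By that lemma and (A.3), we can fix $\epsilon$ so that $|G|\le L_T/4$, both $m_0$ and $m_1$ take values in $[0,1]$, and $m_0,m_1,\delta$ are 1-Lipschitz.

Under both laws, draw $\alpha_i$ uniformly on $[0,1]$, and draw the history as i.i.d. Bernoulli$(\alpha_i)$. Let $Z_i=\sum_{t\le T}Y_{it}$. Assign treatment by

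$$P_0(w_i=1\mid\alpha_i,H_i)=\frac12,\qquad P_1(w_i=1\mid\alpha_i,H_i)=\frac12+\frac{G(\alpha_i,Z_i)}{L_T(\alpha_i,Z_i)}.$$

Under $P_s$, draw $Y_i(0)$ as Bernoulli$(m_s(\alpha_i))$, independently of $(H_i,w_i)$ given $\alpha_i$. Under both laws, let $Y_i(1)$ be an independent Bernoulli$(1/2)$ variable. In the notation of (1), $\mu^{(0)}(a,\lambda)=(1-\lambda)a+\lambda m_s(a)$ and $\lambda_t=\mathbf 1\{t>T\}$.

**Exogeneity.** Given $(\alpha_i,Z_i)$, the history is uniform over sequences with sum $Z_i$, and it is independent of $(w_i,Y_i)$. Let $E$ be an event specifying the outcomes at $k$ dates, $l$ of which equal one. In falling-factorial notation,

$$\mathbb P(E\mid Z_i=j)=\frac{(j)_l\,(T-j)_{k-l}}{(T)_k},$$

which is a polynomial of degree $k$ in $j$. Lemma A.1(b) gives

$$P_1(w_i=1,E\mid\alpha_i=a)=\big(\tfrac12+\delta(a)\big)P_1(E\mid\alpha_i=a).$$

Thus $p=1/2+\delta$ under $P_1$, and (iii) holds. So do both versions of Assumption 3. Assumption 2(iv) follows from Hoeffding's inequality, and the supremum in Assumption 2(v) equals $|a_1-a_2|$. The other assumptions hold by construction.

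**Equivalence.** By Lemma A.1(a),

$$P_1(Z_i=j,w_i=1)=\int\big(\tfrac12L_T+G\big)\,da=\tfrac12\int L_T\,da,$$

$$P_1(Z_i=j,w_i=0,Y_i=1)=\int\big(\tfrac12L_T-G\big)m_1\,da=\tfrac12\int L_T\,m_0\,da.$$

These are also the probabilities under $P_0$. The laws of $Z_i$ and of the treated outcome agree as well. Hence $(Z_i,w_i,Y_i)$, and therefore $(H_i,w_i,Y_i)$, has the same law in both models.

**Separation.** The treated share is $1/2$ under both laws, and $\int\delta m_1=\int\Delta$. Thus

$$\tau(P_0)-\tau(P_1)=2\int\big(\tfrac12+\delta\big)m_1-\int m_0=4\int\Delta=4(-1)^q\int Am_1^{(q)}.$$

Here $m_1^{(q)}(a)=\frac14\mathbf 1\{q=1\}+\frac18h^{1-q}\sin^{(q)}(a/h)$. Integrating the oscillating terms by parts gives

$$\int Am_1^{(q)}=\epsilon\sigma^qh^{1-q}\Big(\frac1{16}\int\chi+O(h)\Big).$$

The ATTs therefore differ by at least $c\sigma^qh^{1-q}$ whenever $h_T\le h\le h_0$, for a small constant $h_0$. Choosing $h=h_T$ gives $ch_T^2$. Choosing $h=h_0$ gives the smooth version in Remark 2.

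At $h=h_T$, we also have $\delta(a)=\epsilon h_T\big(\chi(a)\sin^{(2q)}(a/h_T)+O(h_T)\big)$. Hence $|\delta|\ge ch_T$ on a set of measure at least $c$. This proves (iv).

**General $d$.** Let $\alpha_i$ be uniform on $[0,1]^d$, and divide the periods into $d$ blocks of length at least $\lfloor T/d\rfloor$. In block $s$, draw the outcomes independently as Bernoulli$(\alpha_{is})$. Apply the preceding construction to the first coordinate and the first block.

The other coordinates and blocks are independent of all variables in that construction. Exogeneity and observational equivalence are therefore preserved, and the separations change only by constants. Taking $a$ to be a coordinate vector bounds the supremum in Assumption 2(v) below by $\|a_1-a_2\|_\infty/(2d)$. ∎

### A.3 Proof of Theorem 2

Condition on the event in Lemma A.4, so that the units in $\mathcal I$ are i.i.d. Let $N'=|\mathcal I|$, let $N_{wb}$ count the units with $(w_i,b_i)=(w,b)$, and put $\hat r_b=N_{1b}/N_{0b}$.

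Condition (4) implies that $s_N:=\sqrt{\log(1/h)/(Nh^d)}\to0$. Bernstein's inequality and Lemma A.4(a) give

$$\max_{w,b}\Big|\frac{N_{wb}}{N'\pi_{wb}}-1\Big|=O_p(s_N),\qquad\max_b|\hat r_b-r_b|=O_p(s_N).\tag{A.12}$$

In particular, all the counts are positive with probability tending to one.

**Expansion.** Define

$$\xi_i=\big(w_i-(1-w_i)r_{b_i}\big)(Y_i-m_{0b_i})-w_i\tau,$$

$$\xi_i^*=\big(w_i-(1-w_i)r(\alpha_i)\big)\big(Y_i-m(\alpha_i)\big)-w_i\tau=\mathbb E[w_i]\,\varphi_i.$$

Rearranging the estimator gives

$$N_1(\hat\tau-\tau)=\sum_{i\in\mathcal I}\xi_i-\sum_{i\in\mathcal I}(1-w_i)(\hat r_{b_i}-r_{b_i})(Y_i-m_{0b_i}).$$

By (2), $\mathbb E[Y_i\mid w_i=0,b_i=b]=m_{0b}$. Given all treatments and stratum labels, the second sum therefore has mean zero and variance at most $CN\max_b|\hat r_b-r_b|^2$. It is $o_p(\sqrt N)$.

For the first sum, $\mathbb E\xi_i^*=0$, while Lemma A.4(c) gives

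$$\mathbb E\xi_i=\sum_b\pi_{1b}(m_{1b}-m_{0b})=O(h^2).\tag{A.13}$$

The same lemma gives

$$|\xi_i-\xi_i^*|\le C\big(h+\mathbf 1\{\|\eta_i\|>h\}\big)(1+|Y_i|).$$

By Assumption 1 and (A.8), $\mathbb E(\xi_i-\xi_i^*)^2\le Ch^2$. Consequently,

$$N_1(\hat\tau-\tau)=\sum_{i\in\mathcal I}\xi_i^*+O(Nh^2)+o_p(\sqrt N).$$

We have $N_1/N-\mathbb E[w_i]=o_p(1)$. Unconditionally, the sum of $\xi_i^*$ over the first $2n$ units is $O_p(\sqrt n)=o_p(\sqrt N)$. This proves the expansion.

**Variance.** By (A.12), with probability tending to one the mean of $N'^{-1}\sum_{i\in\mathcal I}(\hat m_i-m_{0b_i})^2$, given treatments and labels, is at most $CM/N\to0$.

Let $\hat\xi_i$ be the expression squared in $\hat V$. The last bound, (A.12), consistency of $\hat\tau$ and the bound on $\xi_i-\xi_i^*$ imply that

$$\frac1{N'}\sum_{i\in\mathcal I}(\hat\xi_i-\xi_i^*)^2=o_p(1).$$

Since $\xi_i^*$ has a bounded fourth moment, $\hat V-V=o_p(1)$ follows.

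**Propensity scores.** If $Th^2/\log N\to\infty$, then (A.8) and Lemma A.4(b) give $\alpha_i\in U_{b_i}$ for all $i\in\mathcal I$, with probability tending to one. As $\hat p_i=\hat r_{b_i}/(1+\hat r_{b_i})$, the stated rate follows from (A.12) and Lemma A.4(c). The second run of the algorithm covers the remaining units. ∎

### A.4 Proof of Corollary 1

(i) Theorem 1 gives the lower bound. For the upper bound, take any sequence of observationally equivalent pairs. Apply Theorem 2 with $h=h_T$, $n=\lceil h^{-d}\log^2(1/h)\rceil$, and $N$ so large that $n/N\to0$ and $N\ge h^{-4}$. The estimator has the same distribution under both laws and is within $O_p(h_T^2)$ of each ATT. Their difference is therefore $O(h_T^2)$.

(ii) For $d\le3$, the choices

$$h=\max\{h_T,N^{-2/7}\},\qquad n=\lceil h^{-13/4}\rceil$$

satisfy (4), and $h^2\le h_T^2+o(N^{-1/2})$. This gives the upper bound.

By Theorem 1, every estimator has error at least $ch_T^2$ with probability at least $1/2$ under $P_0$ or under $P_1$. Next, modify $P_0$ by raising the mean of $Y_i(1)$ by $cN^{-1/2}$. For small $c$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. Every estimator then has error at least $cN^{-1/2}/2$ with probability at least $1/4$ under one of these two laws. Taking the larger of the two errors gives the lower bound.

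(iii) If $T/N^{\beta_k}\to\infty$, the bandwidth in (ii) satisfies $\sqrt Nh^2\to0$. Theorem 2 and Lyapunov's central limit theorem give the conclusion.

Otherwise, $\sqrt N|\tau(P_1)-\tau(P_0)|$ is bounded away from zero along a subsequence. Under both laws, $1/2\le V\le C$. The stated convergence would make the probability of $\{\tilde\tau\le\tau(P_0)\}$ tend to $1/2$ under $P_0$ and stay away from $1/2$ under $P_1$. This contradicts observational equivalence.

(iv) The condition is equivalent to $h_T=O\big((\log N/N)^{1/(d+2)}\big)$. For sufficiency, apply Theorem 2 with

$$h=\max\{h_T,(\log N/N)^{1/(d+2)}\},\qquad n=\lceil h^{-d}\log^2(1/h)\rceil.$$

Here $Th^2\ge T^{1/(k+2)}$, which grows faster than $\log N$.

For necessity, take $c$ from Theorem 1(iv), and let $E=\{\max_i|\tilde p_i-1/2|<ch_T/2\}$. This event has the same probability under both laws. Under $P_0$, the maximal error is at least $ch_T/2$ outside $E$. Under $P_1$, it is at least $ch_T/2$ on $E$, apart from an event of probability at most $(1-c)^N$. The two error probabilities thus sum to at least $1-o(1)$. ∎

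### A.5 Proof of Proposition 1

Enlarging the class preserves the lower bounds. Lemmas A.3 and A.4 and the propensity-score argument do not use (2).

The untreated mean in stratum $b$ is now $m_{0b}+e_b$, where $e_b=\mathbb E[u_i^+\mid w_i=0,b_i=b]$. Since $u_i^+$ is conditionally centered, (A.8) and (A.9) give

$$\big|\mathbb E[u_i^+\psi_b(X_i)\mid\alpha_i=a,w_i=0]\big|\le C\sigma/h.$$

Outside $U_b$, the left side is at most $Ch^{d+4}$. Hence $\max_b|e_b|\le C(\sigma/h+h^4)\to0$.

Repeat the proof of Theorem 2 with $m_{0b}+e_b$ in place of $m_{0b}$. We still have $\mathbb E(\xi_i-\xi_i^*)^2\to0$, which is all that the stochastic bounds require. It remains to bound the additional term in (A.13). Up to sign, this is

$$\sum_b\pi_{1b}e_b=\mathbb E\big[(1-w_i)u_i^+\tilde r(X_i)\big],\qquad\tilde r=\sum_br_b\psi_b.$$

On the ball $\|x-\Phi(a)\|\le h$, write $\tilde r(x)-r(a)=\sum_b(r_b-r(a))\psi_b(x)$. At most $C$ terms are nonzero, and each has a coefficient of order $h$. By (A.9), the gradient of $\tilde r$ is $O(1)$ on this ball, and its second directional derivatives are $O(1/h)$.

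Let $\gamma(a)=\mathbb E[u_i^+u_i\mid\alpha_i=a,w_i=0]$. Expanding $\tilde r$ at $\Phi(\alpha_i)$ and using (A.8), we obtain

$$\Big|\sum_b\pi_{1b}e_b\Big|\le C\Big(\mathbb E\|\Gamma\gamma(\alpha_i)\|+\frac{\sigma^2}h+h^{d+4}\Big).$$

With probability tending to one, all pre-treatment outcomes of the anchors are bounded by $C\sqrt{\log T}$. Every column of $\Gamma$ then has norm at most $C\sqrt{\log T}/T$. Since $\|\gamma(\alpha_i)\|_1\le B$, the first term is at most $C\sqrt{\log T}/T$.

For $k\le1$ we have $h\ge T^{-1/3}$, so all three terms are $O(h^2)$. This proves Theorem 2 under the weaker condition, and Corollary 1 follows as before. ∎
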